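# Optimal gradostats are cascades

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how the tanks of a gradostat should be connected in order to produce the most biogas. The flows, the diffusions, and the routing of any number of different influents are continuous decision variables. Suppose that the kinetics are quasiconcave, as they are for the Monod, Contois, and Haldane growth rates. We prove that every steady state of every network can be replaced by a stable steady state of a cascade with step feed and bypasses, without changing the volume or the reaction rate of any tank. The attainable rates are described exactly by a conic system in which the pipe flows do not appear. As a result, one second-order cone program with $L$ cones yields a design within the relative error $5/(L+1)$ of the global optimum. The problem with prescribed tanks has an approximation scheme, and the problem with one influent has an explicit solution. No time-varying operation exceeds the supremum over steady cascades, and $n$ tanks attain at least the fraction $n/(n+1)$ of it.

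## 1. Introduction

A gradostat is a set of stirred tanks that exchange liquid by flow and diffusion. Microbes in the tanks consume a substrate and release biogas. The amount of biogas depends on how the tanks are connected, both in engineered systems such as treatment plants and in natural ones such as soils.

Taylor and Rapaport [1] showed that for fixed flows, the growth constraint often has an exact second-order cone (SOC) relaxation. Variable flows make the mass balances bilinear. They handled discrete flows with mixed-integer programming, left continuous flows for future work, and asked which spatial structures release the most biogas.

We solve the problem with free continuous flows by removing the flows from it. The results hold for any number of tanks, and they need no constant biomass approximation.

- In Section 3, we prove that every vector of reaction rates attained by a gradostat is attained by a cascade of the same tanks. We describe these vectors exactly. We also show that no spatial structure produces more than twice as much as one tank with a bypass.
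- In Section 4, we obtain SOC programs (SOCPs) that approximate the global optimum to any prescribed accuracy, for variable and for fixed volumes.
- In Section 5, we solve the problem with one influent explicitly. The tanks go in series from largest to smallest.
- In Section 6, we give two extensions. Time-varying operation cannot beat steady cascades, and recirculation and diffusion are redundant at steady state for arbitrary kinetics.

Earlier work falls into three groups. The first continues [1]. Reference [2] treats several reactions with given flow rates. Variable flows have been handled by an iterative method without a convergence guarantee [3] and by linearization [4].

The second group optimizes particular layouts. Tanks in series are studied in [5, 6, 7], and step feed is a classical device [8]. Two tanks with distributed feed and recirculation are optimized in [9, 10], whose steady state equivalences are the closest precedent for Theorem 6. Series and parallel pairs are compared in [11]. Reference [12] shows that two parallel tanks do no better than one tank with a bypass, and [13] finds that a lateral diffusive compartment can act as a bypass. These two-tank results, which have a single influent, are the closest precedents for Theorem 1.

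The third group is reactor network synthesis. Attainable region theory [14, 15] describes optimal outputs in terms of stirred, plug flow, and sidestream reactors, but does not preserve a given set of tanks. The equivalence principle of [16] bounds the number of tanks by allowing ideal separators. The method of [17] obtains linear programs by discretizing the space of concentrations. Section 4 also discretizes, but only one scalar, the reaction rate, and it comes with an error bound. We know of no earlier result that identifies the optimal interconnection of an arbitrary number of tanks with several influents.

Section 2 states the problem. Sections 3–6 contain the results above, and Section 7 gives examples.

## 2. Setup

### 2.1. Definitions

There are $n$ tanks and $m$ influents. Tank $i$ has volume $V_i>0$, substrate concentration $S_i\ge0$, and biomass concentration $X_i\geq 0$. Influent $j$ has given concentrations $S_j^{\rm in},X_j^{\rm in}\ge0$. The kinetics are $r(S,X)$ and the yield is $y>0$. We append a third coordinate for water, and write
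$$
\xi_i=(S_i,X_i,1)^\top,\qquad a_j=(S_j^{\rm in},X_j^{\rm in},1)^\top,\qquad \nu=(-1/y,1,0)^\top .
$$
Let $A=[a_1\cdots a_m]$ and $r(\xi_i)=r(S_i,X_i)$.

The flow from influent $j$ to tank $i$ is $B_{ji}\ge0$, the flow from tank $i$ to tank $k\neq i$ is $Q_{ik}\ge0$, and the outflow of tank $i$ is $Q_i^{\rm out}\ge0$. A diffusion has the same effect as two equal and opposite flows, so we include it in $Q$. The throughput of tank $i$ is $D_i=Q_i^{\rm out}+\sum_kQ_{ik}$. The balances of substrate, biomass, and water are
$$
\frac{d}{dt}(V_i\xi_i)=V_ir(\xi_i)\nu+\sum_jB_{ji}a_j+\sum_kQ_{ki}\xi_k-D_i\xi_i. \tag{1}
$$
At steady state, with the *rates* $T_i=r(\xi_i)$, they read
$$
D_i\xi_i-\sum_kQ_{ki}\xi_k=\sum_jB_{ji}a_j+V_iT_i\nu. \tag{2}
$$
The *production* of tank $i$ is $V_iT_i$. The tank is *idle* if $T_i=0$.

The *intake* of the network is $q=B\mathbf 1\in\mathbb R^m_+$. It must lie in a nonempty compact convex set $\Omega$ such that $0\le w\le q\in\Omega$ implies $w\in\Omega$. Influent that is not taken in goes directly to the outlet.

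**Use Case 1.** If stream $j$ is available at the flow rate $\bar q_j$, then $\Omega=\{q:0\le q\le\bar q\}$. If instead the inlet concentrations are decisions within a box, we take the corners of the box as influents. Upper limits on the total water, substrate, and biomass then make $\Omega$ a polytope.

**Definition 1.** A *cascade* consists of a main line that passes the tanks in order. Just before tank $k$, any amounts of the influents may be added to the line. A fraction $\theta_k\in[0,1]$ of the line then goes through tank $k$, and rejoins the remainder immediately afterward.

The stream entering a tank of a cascade is a fixed blend of influents and outflows of earlier tanks. A cascade is therefore a gradostat with no cycles and no diffusion. If every $\theta_k=1$, it is an ordinary series with step feed.

### 2.2. Growth rates

**Assumption 1.** The function $r:\mathbb R^2_+\to\mathbb R_+$ is continuous and quasiconcave, and $r(0,X)=0$.

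The Contois kinetics, $\mu^{\max}SX/(KX+S)$, are concave [1]. Kinetics of the form $\mu(S)X$ are quasiconcave whenever $1/\mu$ is convex, because $r\ge\rho>0$ is equivalent to $S>0$ and $X\ge\rho/\mu(S)$. This covers all positive concave growth rates, including those of Monod, $\mu^{\max}S/(K+S)$, and Teissier. It also covers the Haldane growth rate, $\mu^{\max}S/(K+S+S^2/K_I)$. Assumption 1 is in force everywhere except Section 6.2.

For $\rho\ge0$, define the *growth cone*
$$
\mathcal K(\rho)=\{0\}\cup\{\lambda(S,X,1)^\top:\ \lambda>0,\ S,X\ge0,\ r(S,X)\ge\rho\}.
$$
It consists of the streams whose composition reacts at a rate of at least $\rho$. It is a convex cone by Assumption 1, and it shrinks as $\rho$ increases.

### 2.3. Problem statement

The design problem is
$$
\mathcal P:\qquad \max\ \sum_iV_iT_i\quad\text{such that}\quad (2),\quad T_i=r(\xi_i),\quad B\mathbf 1\in\Omega,
$$
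over all nonnegative flows and concentrations. Pipes have no costs or capacities. We consider two cases.

- The volumes are fixed. We denote the optimal value by $J^*$.
- The volumes are variables with $\sum_iV_i\le\bar V$. We denote the optimal value with at most $n$ tanks by $J_n$, and let $J_\infty=\sup_nJ_n$.

All of these values are understood as suprema. They are finite because the substrate intake is bounded, and we assume that they are positive.

## 3. Elimination of the flows

A *list* is a finite sequence of pairs $(\rho_l,v_l)$, $l=1,\dots,L$, with rates $\rho_1\ge\dots\ge\rho_L\ge0$ and volumes $v_l\ge0$.

**Definition 2.** A list is *admissible* if there are $w^l\in\mathbb R^m$ and $e_l\in\mathbb R$ such that
$$
0\le w^1\le\dots\le w^L\in\Omega, \tag{3a}
$$
$$
e_l\ge\sum_{k\le l}\rho_kv_k,\qquad l=1,\dots,L, \tag{3b}
$$
$$
Aw^l+e_l\nu\in\mathcal K(\rho_l),\qquad l=1,\dots,L. \tag{3c}
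$$

For given rates, (3) is jointly convex in $(v,w,e)$. The following is our main result.

**Theorem 1.** Let $V_i>0$ and $T_1\ge\dots\ge T_n\ge0$. The following are equivalent.

(a) Some gradostat with volumes $V_i$ and intake in $\Omega$ has a steady state with rates $T_i$.

(b) The list $(T_i,V_i)$ is admissible.

(c) Some cascade of these tanks, in the order $1,\dots,n$ and with intake in $\Omega$, has a steady state with rates $T_i$.

If $r$ is continuously differentiable for $S,X>0$, then the steady state in (c) can be chosen to be locally exponentially stable, the idle tanks being disconnected.

**Proof.** Clearly (c) implies (a).

*(a) implies (b).* Consider the Markov chain that moves from tank $i$ to tank $l$ with probability $Q_{il}/D_i$, and leaves the network with probability $Q_i^{\rm out}/D_i$. It stops at $i$ if $D_i=0$. Let $h_i^k$ be the probability that the chain started at $i$ is ever in $\{1,\dots,k\}$. Then
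$$
0\le h^1\le\dots\le h^n\le\mathbf 1,\qquad h_i^k=1\ \text{ for } i\le k.
$$
Set
$$
\pi_i^k=D_ih_i^k-\sum_lQ_{il}h_l^k .
$$
For $i>k$, conditioning on the first step gives $\pi_i^k=0$. For $i\le k$, we have $\pi_i^k\ge D_i-\sum_lQ_{il}\ge0$.

Multiply (2) by $h_i^k$ and sum over $i$. This gives
$$
\sum_{i\le k}\pi_i^k\xi_i=Aw^k+e_k\nu,\qquad\text{where}\quad w^k=Bh^k,\quad e_k=\sum_ih_i^kV_iT_i. \tag{4}
$$
For $i\le k$ we have $T_i\ge T_k$, so $\xi_i\in\mathcal K(T_k)$. Because $\mathcal K(T_k)$ is a convex cone, (4) implies (3c). The monotonicity of $h^k$ in $k$ and $w^n\le B\mathbf 1$ give (3a). Finally, $h_i^k=1$ for $i\le k$ gives (3b).

*(b) implies (c).* Let $C_k=\sum_{i\le k}V_iT_i$, $C_0=0$, and $w^0=0$. Just before tank $k$, add the influent flows $w^k-w^{k-1}$, which are nonnegative by (3a). We show by induction that the line can be made to carry $Aw^k+C_k\nu$ after tank $k$. By the induction hypothesis, it carries $Aw^k+C_{k-1}\nu$ after the addition.

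If $T_k=0$, take $\theta_k=0$ and fill the tank with water. Now let $T_k>0$. Then $e_k>0$, and (3c) forces $W=\mathbf 1^\top w^k>0$. Define
$$
f(e)=r\big((Aw^k+e\nu)/W\big),\qquad e_k\le e\le \bar e:=y\sum_jw^k_jS_j^{\rm in}.
$$
We have $f(e_k)\ge T_k$ by (3c). We have $f(\bar e)=0$ because no substrate remains at $\bar e$. Let $\hat e$ be the largest solution of $f(e)=T_k$. Because $\hat e\ge e_k\ge C_k$,
$$
\theta_k=\frac{V_kT_k}{\hat e-C_{k-1}}\in(0,1].
$$
Set $\xi_k=(Aw^k+\hat e\nu)/W$. Then $r(\xi_k)=T_k$ and
$$
\theta_k(Aw^k+C_{k-1}\nu)+V_kT_k\nu=\theta_kW\xi_k .
$$
This is the steady state balance of tank $k$, with throughput $D_k=\theta_kW$. After the bypass rejoins, the line carries $Aw^k+C_k\nu$. This completes the induction.

*Stability.* The Jacobian of a cascade is block triangular. The block of tank $k$ is $-(D_k/V_k)I$ plus a matrix of rank at most one. Its eigenvalues are $-D_k/V_k$ and $-D_k/V_k+Wf'(\hat e)$. Both concentrations in the tank are positive, so the derivative exists. Since $f<T_k$ on $(\hat e,\bar e]$, we have $f'(\hat e)\le0$. Both eigenvalues are thus negative. ∎

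In (4), $w^k$ is the part of the intake that ever reaches one of the $k$ fastest tanks. The left hand side is the same water as it leaves those tanks for the last time. Whatever the network, these streams are nested, and this is why a single line can carry them.

The theorem preserves each individual rate. It therefore applies to every objective of the form $\mathcal F(T)$, including biogas collected from only some of the tanks. It also preserves the combined effluent. Indeed, the construction uses the intake $w^n\le q$, and if the rest is sent to the outlet, the effluent is $Aq+(\sum_iV_iT_i)\nu$ in both networks. Limits on the combined effluent are thus respected. So is the steady state of a final clarifier whose return sludge is counted as an influent, although the stability statement does not cover that loop.

The *production function* of a list is
$$
C(\rho)=\sum_{l:\,\rho_l\ge\rho}\rho_lv_l,\qquad \rho\geq 0.
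$$

**Lemma 1.** If a list with production function $C$ is admissible, then so is every list with production function $C'\le C$.

**Proof.** For an entry of the second list with rate $\rho'$, let $k$ be the last index of the first list with $\rho_k\ge\rho'$. Assign $(w^k,e_k)$ to this entry, or $(0,0)$ if there is no such index. The assignment satisfies (3a). It satisfies (3b) because $e_k\ge C(\rho')\ge C'(\rho')$. It satisfies (3c) because $\mathcal K(\rho_k)\subseteq\mathcal K(\rho')$. ∎

In particular, we may lower rates, shrink volumes, merge entries with equal rates, and add or delete entries of zero volume.

**Corollary 1.** For every $n\geq1$,
$$
J_n\ge\frac{n}{n+1}J_\infty .
$$

**Proof.** Take a steady state with any number of tanks, total volume at most $\bar V$, and production $J>0$. Order its non-idle tanks by decreasing rate, define $C_k$ as above, and let $g(x)=1/T_k$ for $C_{k-1}<x\le C_k$. Then $g$ is nondecreasing and $\int_0^Jg\le\bar V$.

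Let $b=J/(n+1)$, and consider the list
$$
\rho_l=1/g(lb),\qquad v_l=b\,g(lb),\qquad l=1,\dots,n.
$$
Each entry produces $b$. In the original steady state, the tanks with rate at least $\rho_l$ produce at least $lb$. The list is therefore admissible by Theorem 1 and Lemma 1. Its volume is at most $\int_b^Jg\le\bar V$, and its production is $nb$. Theorem 1 realizes it as a cascade. ∎

Once Theorem 1 is available, this is an elementary approximation by staircases. Estimates of the same kind appear in the pricing literature [18]. Section 7 shows that the factor $1/2$ at $n=1$ and the order $1/n$ of the loss cannot be improved.

## 4. SOC formulations

### 4.1. The growth cones

Let $\rho>0$ and $W>0$. Clearing denominators shows that $(s,x,W)^\top\in\mathcal K(\rho)$ is equivalent to the following inequalities, in each of which both factors on the left are required to be nonnegative.

- Monod:
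$$s\,(\mu^{\max}x-\rho W)\ge\rho KW^2 .$$
- Contois:
$$(\mu^{\max}s-\rho KW)(\mu^{\max}x-\rho W)\ge\rho^2KW^2 .$$
- Haldane:
$$s\,(\mu^{\max}x-\rho W-\rho s/K_I)\ge\rho KW^2 .$$

These are hyperbolic constraints, and hence SOC constraints [19]. They also represent (3c) correctly when $W=0$. In that case $w^l=0$, and $s=-e_l/y\ge0$ forces $e_l=0$.

For the rest of this section, the kinetics are one of these three and $\Omega$ is a polytope. By Theorem 1, deciding whether any network attains a given vector of rates is then a single SOC feasibility problem. For fixed levels $\rho_1>\dots>\rho_L>0$, the problem
$$
\mathcal P_{\rm C}:\qquad\max\ \sum_l\rho_lv_l\quad\text{such that}\quad (3),\quad v\ge0,\quad\sum_lv_l\le\bar V
$$
is an SOCP with $(m+2)L$ variables and $L$ three-dimensional cones. The proof of Theorem 1 turns each feasible point into a stable cascade with exactly the same production.

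### 4.2. Variable volumes

By Lemma 1, $J_1/\bar V$ is the supremum of the $\rho$ for which the one-entry list $(\rho,\bar V)$ is admissible. Bisection therefore yields a number $\bar\rho$ with $\frac45J_1\le\bar\rho\bar V\le J_1$.

**Theorem 2.** Let $\rho_l=\bar\rho\,(L+1-l)/l$ for $l=1,\dots,L$. The optimal value $J_{\rm C}$ of $\mathcal P_{\rm C}$ satisfies
$$
\Big(1-\frac5{L+1}\Big)J_\infty\le J_{\rm C}\le J_\infty .
$$

**Proof.** The upper bound follows from Theorem 1. For the lower bound, let $\beta=\bar\rho\bar V/J_\infty$. By Corollary 1, $\beta\in[2/5,1]$.

Take any steady state with total volume at most $\bar V$ and production $J$. Set
$$
\ell_i=V_i(1+T_i/\bar\rho),\qquad\alpha_i=\bar\rho/(\bar\rho+T_i)\in(0,1].
$$
Tank $i$ then has volume $\alpha_i\ell_i$ and production $\bar\rho(1-\alpha_i)\ell_i$. Also, $\sum_i\ell_i\le(1+1/\beta)\bar V$.

Keep $\ell_i$ fixed and round $\alpha_i$ up to a multiple of $1/(L+1)$. The new rate $\bar\rho(1-\alpha_i)/\alpha_i$ is one of the $\rho_l$, or it is zero and we discard the tank. Neither the rate nor the production of any tank has increased, so the new list is admissible by Lemma 1. Its volume is at most $\bar V\big(1+\frac{1+1/\beta}{L+1}\big)$, and its production is at least $J-\frac{1+\beta}{L+1}J_\infty$.

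Dividing all volumes by $1+\frac{1+1/\beta}{L+1}$ gives a feasible point of $\mathcal P_{\rm C}$. Its value is at least
$$
J-\frac{2+\beta+1/\beta}{L+1}J_\infty\ \ge\ J-\frac5{L+1}J_\infty .
$$
Now let $J$ tend to $J_\infty$. ∎

The error bound does not depend on the kinetic parameters, the influents, or $\bar V$. The rounding never increases the number of tanks. Hence, if at most $n$ tanks are allowed, restricting $\mathcal P_{\rm C}$ to $n$ nonzero volumes gives a value of at least $J_n-5J_\infty/(L+1)$. This takes $L$ binary variables.

### 4.3. Fixed volumes

When the tanks are given, each must be assigned a rate. We enumerate the most productive tanks and treat the others as divisible. The rounding follows a standard idea from assignment problems [20].

**Theorem 3.** Let $V_1,\dots,V_n$ be given, let $\varepsilon\in(0,1)$, and let $F$ satisfy $F\le J^*\le2F$. A cascade of these tanks with production at least $(1-3\varepsilon)J^*$ can be found by solving $(n/\varepsilon)^{O(1/\varepsilon)}$ SOCPs. Each has size polynomial in $n$, $m$, $1/\varepsilon$, and the description of $\Omega$.

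**Proof.** Let $\delta=\varepsilon F$. Consider the grid of productions $p=(\delta/n)(1+\varepsilon)^j\le2F$, $j=0,1,\dots$. Take as levels $\rho_1>\dots>\rho_L$ all of the quotients $p/V_i$. There are $O(n\varepsilon^{-1}\log(2n/\varepsilon))$ of them.

*The SOCPs.* A *guess* is a set of at most $2/\varepsilon$ tanks, called large, together with a level for each. The other tanks are called small. Let $b_l$ be the total volume of the large tanks at level $l$. For each guess, maximize $\sum_l\rho_lv_l$ subject to (3), $v=b+u$, $u\ge0$, and
$$
\sum_{k\le l}u_k\le\sum\{V_i:\ i\text{ small},\ \rho_lV_i\le\delta\},\qquad l=1,\dots,L. \tag{5}
$$

*One of them has a large value.* Take a steady state with production $J$. Switch off the tanks that produce less than $\delta/n$, and round the other productions down to the grid. The resulting list is admissible by Lemma 1, and it produces at least $(J-\delta)/(1+\varepsilon)$.

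At most $2/\varepsilon$ tanks now produce more than $\delta$. Take them and their levels as the guess. A small tank at level $k\le l$ has $\rho_lV_i\le\rho_kV_i\le\delta$, so (5) holds. Since there are finitely many guesses, the best SOCP has value at least $(J^*-\delta)/(1+\varepsilon)$.

*Rounding.* Take an optimal solution of that SOCP, and let $C$ be its production function. Lay consecutive intervals of lengths $u_1,\dots,u_L$ on $[0,\infty)$. Let $\varrho$ equal $\rho_l$ on the $l$th interval and zero beyond the last. On the same half-line, lay consecutive intervals $I_i$ of lengths $V_i$ for the small tanks, in increasing order of volume. By (5), they cover the support of $\varrho$.

Give each large tank its guessed rate, and each small tank the mean of $\varrho$ over $I_i$. This preserves the total production.

The tanks counted on the right of (5) form an initial segment of the small tanks. Hence, if $I_i$ overlaps the $l$th interval, then $\rho_lV_i\le\delta$. Each small tank therefore produces at most $\delta$.

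Fix $\rho>0$. Because $\varrho$ is nonincreasing, $\{\varrho\ge\rho\}$ is an initial interval. It overlaps $I_i$ for every small tank with rate at least $\rho$, and it contains all but at most one of these intervals. The new production function $\tilde C$ thus satisfies $\tilde C\le C+\delta$.

Finally, remove a total production of $\delta$, or all of it if there is less. Do so by switching off tanks in decreasing order of rate, and only slowing down the last one affected. The resulting production function is at most $\max\{\tilde C-\delta,0\}\le C$. By Lemma 1 and Theorem 1, it is realized by a cascade of the given tanks. The production of this cascade is at least
$$
\frac{J^*-\delta}{1+\varepsilon}-\delta\ge(1-3\varepsilon)J^* .\qquad ∎
$$

The number $F$ is easy to supply. Let $F_1$ be the best production of any one of the given tanks operated alone, which we can estimate by bisection. By Lemma 1, no tank in any network produces more than $F_1$. Thus $F_1\le J^*\le nF_1$, and it suffices to try $O(\log 2n)$ values of $F$.

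## 5. A single influent

Let $m=1$, $\Omega=[0,q]$, and $Z=X^{\rm in}+yS^{\rm in}$. Define
$$
f(s)=r(s,Z-ys),\qquad\varphi(s)=\max\{f(s'):0\le s'\le\min(s,S^{\rm in})\}.
$$
Let $s^*$ be the smallest maximizer of $f$ on $[0,S^{\rm in}]$.

The function $\varphi$ is concave for all of the growth rates named in Section 2.2. For the Contois, Monod, and Teissier rates, $f$ itself is concave. For the Haldane rate, $\mu$ is increasing and concave on $[0,\sqrt{KK_I}]$. So $f$ is concave up to that point, and it decreases afterward.

**Theorem 4.** Suppose that $\varphi$ is concave, and number the tanks so that $V_1\ge\dots\ge V_n$. Define $s_0=S^{\rm in}$, and define $s_k\in[0,s_{k-1}]$ by
$$
yq\,(s_{k-1}-s_k)=V_k\varphi(s_k),\qquad k=1,\dots,n.
$$
Then $J^*=yq(S^{\rm in}-s_n)$. This value is attained by a cascade in the order $1,\dots,n$, in which all of the influent enters at the head of the line and tank $k$ has rate $\varphi(s_k)$.

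**Proof.** Let $G_V(s)=s+V\varphi(s)/(yq)$. This function is continuous and strictly increasing, and $G_V(0)=0$. So the $s_k$ are well defined, and
$$
S^{\rm in}=G_{V_1}\circ\dots\circ G_{V_n}(s_n).
$$

Take any steady state, and let $i_1,\dots,i_n$ be the tanks in decreasing order of rate. Let $C_k$ be the production of the first $k$ of them, and let $\sigma_k=S^{\rm in}-C_k/(yq)$. If $T_{i_k}>0$, then (3) gives
$$
T_{i_k}\le f\big(S^{\rm in}-e_k/(yw^k)\big)\le\varphi(\sigma_k),
$$
because $e_k\ge C_k$ and $w^k\le q$. The bound $T_{i_k}\le\varphi(\sigma_k)$ is trivial for idle tanks. Hence $\sigma_{k-1}\le G_{V_{i_k}}(\sigma_k)$, and
$$
S^{\rm in}\le G_{V_{i_1}}\circ\dots\circ G_{V_{i_n}}(\sigma_n).
$$

Now let $V\ge V'>0$, $a=V/(yq)$, and $b=V'/(yq)$. By concavity,
$$
G_V(G_{V'}(s))-G_{V'}(G_V(s))=a\big[\varphi(s+b\varphi(s))-\varphi(s)\big]-b\big[\varphi(s+a\varphi(s))-\varphi(s)\big]\ge0 .
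$$
Sorting the volumes by adjacent exchanges can therefore only increase the composition. It follows that $S^{\rm in}\le G_{V_1}\circ\dots\circ G_{V_n}(\sigma_n)$. Thus $\sigma_n\ge s_n$, which proves the upper bound.

For attainment, note that the concave function $\varphi$ is strictly increasing on $[0,s^*]$, so it equals $f$ there. The rates $T_k=\varphi(s_k)$ then satisfy (3) with $w^k=q$ and $e_k=yq\,(S^{\rm in}-\min(s_k,s^*))$. Now apply Theorem 1. ∎

In this design, the tanks with $s_k>s^*$ are partly bypassed so that they run at the maximal rate. The remaining tanks form a plain series. The ordering of unequal tanks within a series is a classical topic [21, Ch. 6]. The new point is that the resulting design is optimal among all networks.

Without concavity, the problem with fixed volumes is NP-hard. Let the $V_i$ be positive integers with an even sum $H$, and take $y=q=1$ and $S^{\rm in}=3H$. Let $r$ be a continuous, nondecreasing, piecewise linear function of $S$ alone, with $r(0)=0$, $r=1$ on $[1,2H-\frac12]$, and $r=2$ on $[2H,\infty)$.

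If some tanks have total volume $H/2$, we can run them at rate 2 and the others at rate 1, which produces $3H/2$. Conversely, suppose that the production is at least $3H/2$. Let the tanks with rates above 1 have total volume $h$ and production $C$. Then $h+H/2\le C\le2h$, and $C<H+\frac12$ by (3). This forces $h=H/2$. The production $3H/2$ is therefore attainable exactly when the Partition problem for the $V_i$ has a solution.

## 6. Extensions

### 6.1. Time-varying operation

We now let the volumes and all of the flows vary with time. This includes periodic feeding, fill-and-draw operation, and switching between networks.

Consider a nonnegative solution of (1) on $[0,\infty)$ with any finite number of tanks. Suppose that the flows are measurable and locally bounded, that $V_i(t)>0$, and that $\sum_iV_i(t)\le\bar V$. Write $\langle\cdot\rangle$ for the time average over $[0,\tau]$.

**Theorem 5.** If the distance from $\langle B\mathbf 1\rangle$ to $\Omega$ tends to zero as $\tau\to\infty$, then
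$$
\limsup_{\tau\to\infty}\Big\langle\sum_iV_i\,r(\xi_i)\Big\rangle\le J_\infty .
$$

**Proof.** The reaction does not change $X+yS$, so this quantity never exceeds its maximum over the influents and the initial states. All states thus remain in a compact triangle $\Delta$. Let $\bar r=\max_\Delta r$. Fix $\varepsilon>0$, and let $\rho_1>\dots>\rho_L$ be the positive multiples of $\varepsilon$ that are at most $\bar r$.

Let $\chi_i^l(t)$ be the indicator of $r(\xi_i(t))\ge\rho_l$, and let $\chi^0=0$. Define $v_l=\langle\sum_iV_i(\chi_i^l-\chi_i^{l-1})\rangle$. Then $\sum_lv_l\le\bar V$, and
$$
\sum_{k\le l}\rho_kv_k\le\Big\langle\sum_i\chi_i^lV_ir(\xi_i)\Big\rangle,\qquad
\sum_l\rho_lv_l\ge\Big\langle\sum_iV_ir(\xi_i)\Big\rangle-\varepsilon\bar V. \tag{6}
$$

In place of the hitting probabilities of Theorem 1, we use the solution of the backward equation
$$
-V_i\dot h_i^l=\sum_kQ_{ik}h_k^l-D_ih_i^l+\tau V_i\chi_i^l(1-h_i^l),\qquad h^l(\tau)=0 .
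$$
This linear system is cooperative in reversed time, and $\chi^l$ increases with $l$. By comparison, $0\le h^1\le\dots\le h^L\le\mathbf 1$.

Differentiate $\sum_ih_i^lV_i\xi_i$ using (1). The terms containing $Q$ and $D$ cancel. Averaging over $[0,\tau]$ gives
$$
\tau\Big\langle\sum_iV_i\chi_i^l(1-h_i^l)\,\xi_i\Big\rangle=Aw^l+e_l\nu+\frac1\tau\sum_ih_i^l(0)V_i(0)\xi_i(0), \tag{7}
$$
where
$$
w^l=\langle Bh^l\rangle,\qquad e_l=\Big\langle\sum_ih_i^lV_ir(\xi_i)\Big\rangle .
$$
We have $0\le w^1\le\dots\le w^L\le\langle B\mathbf 1\rangle$. The left hand side of (7) lies in the cone generated by the compact convex set $\Delta\cap\{r\ge\rho_l\}$. This cone is closed and is contained in $\mathcal K(\rho_l)$.

The third coordinate of the right hand side of (7) is bounded as $\tau\to\infty$. Therefore $\langle\sum_iV_i\chi_i^l(1-h_i^l)\rangle=O(1/\tau)$. Since $r\le\bar r$, the first inequality in (6) gives
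$$
e_l\ge\sum_{k\le l}\rho_kv_k-O(1/\tau).
$$

Choose a sequence $\tau\to\infty$ that attains the upper limit in the statement, and along which the bounded quantities $v$, $w$, $e$, and $\langle B\mathbf 1\rangle$ converge. The limit satisfies (3) and $\sum_lv_l\le\bar V$. By Theorem 1, $\sum_l\rho_lv_l\le J_\infty$ in the limit. By (6), the upper limit is at most $J_\infty+\varepsilon\bar V$, and $\varepsilon$ is arbitrary. ∎

The cascade of Theorem 2 is thus nearly optimal among all dynamic operations as well. By Corollary 1, no network and no control law produces more than $1+1/n$ times as much as the best steady cascade of $n$ tanks, for the same volume and supply.

### 6.2. Arbitrary kinetics

We now drop Assumption 1, and allow each tank to have its own kinetics. The yield is still common to all tanks. A weaker form of the structure survives, and in this form even the concentrations are preserved.

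**Theorem 6.** Consider a steady state with no idle tanks. There is a gradostat with the same tanks, no directed cycles, and hence no diffusion, that has a steady state with the same concentrations $\xi_i$, the same outflows $Q_i^{\rm out}$, and the same intake.

**Proof.** Let $P_i=V_iT_i>0$. Define $N$ by $N_{ii}=D_i$ and $N_{ik}=-Q_{ki}$ for $k\ne i$. Then (2) reads
$$
\sum_kN_{ik}\xi_k=\sum_jB_{ji}a_j+P_i\nu,\qquad\text{and}\qquad \mathbf 1^\top N=(Q^{\rm out})^\top. \tag{8}
$$

Every tank has a path to an outlet. Otherwise, the set $E$ of tanks without such a path would send no water out, and so it would receive none. Summing (2) over $E$ would then give $\sum_{i\in E}P_i=0$, a contradiction. It follows that $N$ is a nonsingular $M$-matrix, so $N^{-1}\ge0$ [22]. Let $g=N^{-1}P>0$.

The matrix $\operatorname{diag}(P)-N\operatorname{diag}(g)$ has nonnegative off-diagonal entries and zero row sums. It is the generator of a finite Markov chain, and so it has a nonzero left null vector $b\ge0$. Scale $b$ so that $\max_ib_i=1$. With $\alpha_i=b_iP_i/g_i$, we have $b^\top N=\alpha^\top$. Define
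$$
\Pi=I-\operatorname{diag}(b)+\operatorname{diag}(\alpha)N^{-1}.
$$
Then $\Pi\ge0$. We have $\Pi P=P$ because $\alpha_ig_i=b_iP_i$. We have $\mathbf 1^\top\Pi=\mathbf 1^\top$ because $\alpha^\top N^{-1}=b^\top$.

Multiply the system (8) by $\Pi$. The result has the same form, with the same $\xi$ and $P$, and with
$$
N'=(I-\operatorname{diag}(b))N+\operatorname{diag}(\alpha),\qquad B'=B\Pi^\top\geq0 .
$$
Moreover, $\mathbf 1^\top N'=(Q^{\rm out})^\top$ and $B'\mathbf 1=B\mathbf 1$. These are the balances of a gradostat with the flows $Q'_{ki}=(1-b_i)Q_{ki}$, and with the original outflows and intake.

A tank with $b_i=1$ now receives nothing from the other tanks. Place it first, and regard the stream that it sends to the others as an additional influent. The remaining $n-1$ tanks satisfy the hypothesis of the theorem. Since the intake of each influent is preserved, induction on $n$ completes the proof. ∎

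Theorem 6 preserves limits on the individual concentrations and effluents. Unlike Theorem 1, it makes no claim about stability.

## 7. Examples

### 7.1. Four tanks

We use the four-tank Contois system of [1], in which $\mu^{\max}=K=y=1$ and the volumes are $1,2,3,4$. The influents have $S^{\rm in}=(1,3,1,2)$ and $X^{\rm in}=(4,3,2,1)$. The design reported in [1] produces $8.81$, and its water balance gives the intake $(1,4,1,2)$. We take this vector as $\bar q$.

If the influents are blended beforehand, Theorem 4 applies with $q=8$, $S^{\rm in}=2.25$, and $Z=4.75$. The global optimum is a plain series in the order $4,3,2,1$, and it produces $9.78$.

Keeping the influents separate does better. The following cascade has no bypasses and leaves influent 3 unused. Each row is obtained by solving one quadratic equation.

| Volume | Influent added (flow) | $S$ | $X$ | Production |
|---|---|---|---|---|
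| 1 | 2 (4) | 2.631 | 3.369 | 1.477 |
| 2 | none | 1.969 | 4.031 | 2.646 |
| 3 | 4 (2) | 1.462 | 3.538 | 3.104 |
| 4 | 1 (1) | 0.955 | 4.045 | 3.090 |

The total is $10.32$, which is 17% more than $8.81$. We do not claim that this cascade is optimal. The design in [1] was restricted to four pipes of unit flow and to prescribed outflows, so the comparison only indicates the value of freeing the flows.

### 7.2. The number of tanks

Let $r=S$ and $y=\bar V=1$. These kinetics are the limit of Monod growth with constant biomass at low concentrations.

First take two influents. One has concentration $1/\varepsilon$ and available flow $\varepsilon$, and the other has concentration $1$ and available flow $1/\varepsilon$. A single tank of volume $V\le1$ that takes in the flow $w$ of the second influent satisfies $(V+w)S\le1+w$. It therefore produces $VS\le1$. Two tanks of volumes $\sqrt\varepsilon$ and $1-\sqrt\varepsilon$, one for each influent, have a total production that tends to 2 as $\varepsilon\to0$. The factor $1/2$ in Corollary 1 is thus sharp.

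Now take one influent with $q=S^{\rm in}=1$. Theorem 4 gives $s_n=\prod_k(1+V_k)^{-1}$, and so
$$
J_n=1-(1+1/n)^{-n},\qquad J_\infty=1-1/\mathrm e .
$$
The loss is of order $1/n$.

## 8. Conclusions

For one reaction with quasiconcave kinetics, a gradostat can do nothing that a cascade of the same tanks cannot, as far as reaction rates and the combined effluent are concerned. This removes the bilinear mass flows from the design problem. For Monod, Contois, and Haldane growth, what remains can be solved to any accuracy by SOCP, and the resulting bound also holds for time-varying operation.

The results concern a single reaction and unrestricted piping. They do not cover biomass decay, competing species, settlers between the tanks, or pipe costs and capacities. When pipes are restricted, $J_\infty$ is still a valid upper bound, and it could be used to strengthen the mixed-integer models of [1]. We leave open whether the problem with fixed volumes and several influents is NP-hard for Monod or Contois growth.
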